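\documentclass[11pt]{article}

\usepackage[margin=0.88in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{xspace}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
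\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}_T^{\mathrm{pace}}}
\newcommand{\sh}{\mathrm{short}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\SAR}{\textnormal{\textsc{SA-Route}}\xspace}
\newcommand{\clip}{\operatorname{clip}}

\title{\textbf{Self-Auditing LLM Routing with Shared Budgets}\\
\textbf{under Unknown Exogenous Drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A router that assigns requests to language models under shared budgets must discard data when the models change, and it is rarely told when or by how much they change. For $s$-sparse outcome models, Lee and Wong bound the resulting regret by $\widetilde O(T^{2/3}(sV_T/\rho)^{1/3})$, apart from start-up terms. Their policy tunes a window to the total drift $V_T$ and audits every model on a fraction $\rho$ of the requests. We show that neither the tuning nor the audits are needed, provided that requests and drift do not react to the router and a free fallback action exists.

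Our policy, Self-Auditing Routing (\SAR), is a black-box reduction for contextual bandits with knapsacks. It splits live traffic between two teams, and randomly timed probes from each team test the other team at that team's own shadow prices. It never exceeds capacity, and the request distribution may change arbitrarily in every round. Given an online regression oracle, its regret against a paced benchmark is bounded in terms of the best sequence of estimation windows in hindsight. In the sparse model with $S_T$ regimes, known sparsity and coefficient bound, and fixed numbers of models and resources and fixed budget rates, the regret is
\[
\widetilde O\!\left(\min\left\{\sqrt{sS_TT},\ \sqrt{sT}+(sV_T)^{1/3}T^{2/3}\right\}\right).
\]
Up to logarithms, this is minimax optimal even among policies that know the drift and audit every request. The reduction is efficient, but the oracle used for this sparse rate takes time exponential in $s$.

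It matters that the router sets its own prices. If a scheduler posts them in response to consumption and there are no audits, any learner with $\widetilde O(\sqrt T)$ surplus regret in the absence of drift has $\widetilde\Omega(T^{3/4})$ surplus regret on some instance with $V_T\le4$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A service with several language models decides which one answers each request, and all of these decisions draw on the same compute and spending limits. The usual way to coordinate them is to charge each resource a shadow price and to pick the model whose predicted utility most exceeds its priced cost. The predictions come from past outcomes, so they become obsolete when a model is retrained or served differently.

\citet{lee2026} study this problem with sparse outcome models and a stream of shadow audits, in which a request is run on every model. They fit predictors on a rolling window whose length is chosen from the total drift. They leave open how to choose the window when the drift is unknown, and they ask how much shadow evaluation is worth its cost. The two questions are linked. A router that has stopped using a model will not see that model improve. It must either audit or explore, and the right amount of exploration depends on the drift.

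Without budgets, randomly timed bursts of exploration solve this problem \citep{auer2019,chen2019,wei2021}. The argument is counterfactual: if the learner loses much on an interval, then a burst on that interval would have noticed. Shared budgets break the argument in two places. First, a burst consumes resources and moves the prices, so it changes the behavior it is meant to inspect. Payoffs that react to the learner are the setting in which tuning-free optimal rates are known to be impossible \citep{marinov2021}. Second, when the request mix moves, a router can exceed the paced benchmark by shifting consumption between nearby rounds. A burst that earns more than the current router is then no evidence that anything has changed.

We remove both obstacles. \SAR runs two incumbent learners on randomly split traffic. A probe that inspects one incumbent takes its requests from the other, so the inspected incumbent follows the same path whether or not the probe is launched. The probe keeps to its own share of the budget, and it also performs well when valued at the inspected incumbent's prices. The difference in realized surplus is then bounded below by the incumbent's shortfall from the benchmark, which is what we want to control. It is bounded above by the incumbent's failure to maximize its own surplus, which stays small until a model changes.

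\subsection{Contributions}

All upper bounds assume exogenous requests and drift, and a free fallback action.

\paragraph{A stationary-to-drifting reduction with hard budgets.}
Theorem~\ref{thm:main} takes any learner that has low surplus regret while the outcome model is stable. Up to logarithms, the resulting policy has the guarantee of that learner restarted at the best times in hindsight. The learner need not be optimistic or produce confidence intervals, and changes in the request mix are not charged.

\paragraph{Window selection without audits.}
With an online regression oracle, the regret is bounded by a minimum over all partitions of the horizon into windows (Corollary~\ref{cor:windows}). This one inequality covers abrupt changes, gradual drift, and misspecification. In the sparse model it gives the minimax rate in $(s,S_T,V_T,T)$ up to logarithms, with no eigenvalue condition (Corollary~\ref{cor:sparse} and Proposition~\ref{prop:lower}).

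\paragraph{A limit on separating prices from learning.}
Theorem~\ref{thm:posted} shows that no learner has these rates against every reactive price sequence. The main result therefore cannot come from a drift-adaptive learner that works under an arbitrary price controller. In that architecture the factor $\rho^{-1/3}$ of Lee and Wong reappears as a lower bound.

\section{Related Work}\label{sec:related}

\subsection{LLM routing and serving}

FrugalGPT and RouteLLM showed that choosing a model per request can save much of the cost of inference \citep{chen2023,ong2024}. ParetoBandit combines budget pacing with geometric forgetting and validates the combination empirically \citep{taberner2026}. Our model, drift measure, and hard meter follow \citet{lee2026}. We drop their audit stream and their restricted eigenvalue and granularity conditions, and we use a benchmark at least as large as theirs. For the sparse rate we add a bound on the coefficients, which enters only through a logarithm.

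\subsection{Contextual learning with resource constraints}

Bandits with knapsacks are due to \citet{badanidiyuru2018}. We use the Lagrangian approach of \citet{immorlica2022} and the stopping-time argument of \citet{balseiro2023}. \citet{slivkins2024} and \citet{han2023} combine the Lagrangian approach with inverse-gap weighting \citep{abe1999,foster2020}, and that combination is our base learner. \citet{ma2024} treat stationary sparse models.

Two papers are closest on drift. \citet{liu2022} obtain the $V_T^{1/3}T^{2/3}$ term without contexts, given a bound on the variation. \citet{slivkins2024} introduce the pacing benchmark used here and bound regret in switching environments through the switching regret of a primal learner. That learner faces payoffs that react to its own actions. We know of no earlier bound of optimal order for contextual bandits with knapsacks that needs no tuning to the drift.

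\subsection{Nonstationarity}

The variation-budget rate goes back to \citet{besbes2014}. Random exploration at many time scales was introduced by \citet{auer2019} and developed by \citet{chen2019} and \citet{suk2022}. Our doubling blocks and dyadic schedule are modeled on the reduction of \citet{wei2021}. That reduction has no budgets, requires an optimistic estimate of the optimal value, and counts a change in the context distribution as drift. \citet{cheung2019} allow changing action sets with a tuning-free bound of order $T^{3/4}$, and \citet{jiang2026} leave adversarial contexts open in nonstationary pricing. Drift is treated as local misspecification by \citet{hu2026}, and adaptation to average squared misspecification is due to \citet{foster2020b}.

For unconstrained adversarial bandits, \citet{zhang2026} obtains near-optimal switching regret against an oblivious adversary by collecting credit from interval subroutines that challenge a main learner. Our test is also a comparison with a main learner. \citet{marinov2021} show that such a guarantee is impossible against an adaptive adversary, and Theorem~\ref{thm:posted} adapts their idea to prices. The new elements here are the two-team assignment of traffic, the probes that follow other learners' prices, and the two-sided bound that they yield.

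\section{Model}\label{sec:model}

\subsection{Requests, actions, and resources}

There are $T\ge2$ rounds, $m\ge1$ resources, and actions $\cA=\{0,1,\ldots,K\}$. In round $t$ the router sees a context $X_t\in\cX$ with law $P_t$ and picks an action $A_t$. Action $a$ would earn $R_t(a)\in[0,1]$ and consume $C_t(a)\in[0,1]^m$. Given $X_t=x$, these have means $\mu_t(x,a)$ and $g_t(x,a)$. The fallback action $0$ earns and consumes nothing. We abbreviate $R_t=R_t(A_t)$ and $C_t=C_t(A_t)$.

The budget rate $b\in(0,1]^m$ is known. A policy is \emph{hard feasible} if $\sum_tC_t\le Tb$ on every sample path.

\begin{assumption}[Exogenous environment]\label{ass:exo}
The tuples $(X_t,(R_t(a),C_t(a))_{a\in\cA})$ are independent across rounds. Their laws are arbitrary and unknown, and are fixed before the first round.
\end{assumption}

Point masses are allowed. A dependent request process is therefore covered by conditioning on it, as long as it ignores the router and the outcomes are independent given the requests.

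\subsection{Feedback}

Our policy observes only $(R_t,C_t)$. In the lower bounds we also grant shadow audits: independently in each round, with probability $\rho$, the outcomes of all actions are revealed after the decision.

\subsection{Time-varying outcome model}

Write $f_{t,0}=\mu_t$ and $f_{t,i}=g_{t,i}$ for $1\le i\le m$. The router has classes $\cF_0,\ldots,\cF_m$ of predictors with values in $[0,1]$. The \emph{misfit} of an interval $I$ is
\[
\cE(I)=\sum_{i=0}^m\ \inf_{f\in\cF_i}\ \sum_{t\in I}\E_{X\sim P_t}\max_{a\ge1}\bigl(f(X,a)-f_{t,i}(X,a)\bigr)^2 .
\]
It measures how poorly one fixed set of predictors describes the requests of $I$.

In the \emph{sparse model}, $f_{t,i}(x,a)=\clip(\phi(x,a)^\top\theta_{t,a,i},0,1)$ for $a\ge1$. The known features $\phi(x,a)$ lie in $[-1,1]^p$. Each parameter has at most $s$ nonzero entries and $\ell_1$ norm at most $\Theta$, where $s$ and $\Theta\ge1$ are known. The drift is
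\[
\Delta_t=\sup_{x,a}\bigl(|\mu_t(x,a)-\mu_{t-1}(x,a)|+\|g_t(x,a)-g_{t-1}(x,a)\|_\infty\bigr),
\]
with total $V_T=\sum_{t\ge2}\Delta_t$ and number of regimes $S_T=1+\#\{t\ge2:\Delta_t>0\}$. Neither quantity depends on the laws $P_t$.

\subsection{Paced dynamic fluid benchmark}

For a randomized routing rule $\pi$, let $\E_{t,\pi}$ average over $X\sim P_t$ and $a\sim\pi(X)$. Define
\[
v_t=\sup\bigl\{\E_{t,\pi}\,\mu_t(X,a):\ \E_{t,\pi}\,g_t(X,a)\le b\bigr\},
\qquad
\Reg=\sum_{t=1}^Tv_t-\E\sum_{t=1}^TR_t .
\]
Lee and Wong impose the rate $b$ on each context separately. Such a rule is feasible here, so our upper bounds also hold for their benchmark.

Let $Z=1/\min_ib_i$ and $\Lambda=\{\lambda\in\R_+^m:\|\lambda\|_1\le Z\}$. The expected and realized \emph{surplus} at a price $\lambda\in\Lambda$ are
\[
L_t(x,a,\lambda)=\mu_t(x,a)+\lambda^\top(b-g_t(x,a)),
\qquad
\widehat L_t(\lambda)=R_t+\lambda^\top(b-C_t).
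\]
Both lie in $[-2Z,2Z]$, and the expected surpluses of two actions differ by at most $2Z$. Weak duality gives
\begin{equation}\label{eq:duality}
\Phi_t(\lambda):=\E_{X\sim P_t}\max_aL_t(X,a,\lambda)\ge v_t
\qquad\text{for every }\lambda\in\Lambda .
\end{equation}

\section{Self-Auditing Routing}\label{sec:algorithm}

\subsection{The base learner}

The policy runs several copies of a \emph{base learner}. A copy is started with a horizon $\ell$ and is called in some of the next $\ell$ rounds. When called, it receives the context and a price, chooses an action, and sees the outcome. Copies share no outcome data.

The base learner comes with a rate function $\psi$, whose role is defined in Section~\ref{sec:regularity}. Typically $\psi(\ell)$ is proportional to $\sqrt\ell$. Set
\[
H=1+\lfloor\log_2T\rfloor,\qquad
\iota=8\log((m+2)T),\qquad
\xi(\ell)=Z\iota\,\psi(\ell),\qquad
u(\ell)=2H\xi(\ell).
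\]

\subsection{Teams and probes}

Time is divided into blocks. A block of order $n$ has nominal length $2^n$. For $0\le j\le n$, its \emph{cells of level $j$} are its $2^{n-j}$ consecutive subintervals of length $2^j$.

There are two teams, $e\in\{1,2\}$. Each has an \emph{incumbent}, which is a copy with horizon $2^n$. For each team and each cell of level $j$, an independent coin with success probability
\[
q_j=\psi(2^j)/\psi(2^n)
\]
decides whether the team launches a \emph{probe} on that cell. A probe is a fresh copy with horizon $2^j$. The level-$j$ probes of team $e$ together form the \emph{rung} $(e,j)$. An \emph{agent} is an incumbent or a rung.

In each round, a slot $(e,j)$ is drawn uniformly from $\{1,2\}\times\{0,\ldots,H-1\}$. If rung $(e,j)$ has a live probe, that probe serves the request. Otherwise the incumbent of team $e$ serves it. Let $\one_t^\alpha$ indicate that agent $\alpha$ serves in round $t$, and let the \emph{share} $w_t^\alpha$ be the probability of this given the coins. Shares sum to one, and a live probe has share $1/(2H)$.

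Rung $(e,j)$ \emph{watches} the incumbent of the other team and the rungs $(e,j')$ of its own team with $j'>j$. Incumbents watch nobody.

\subsection{Price update}

Each copy sets its price by averaging \emph{advisers}. In round $t$, adviser $k$ recommends a price $\nu_{t,k}\in\Lambda$ with a weight $w_{t,k}\in[0,1]$. Every copy has the constant advisers
\[
\cV=\{0,Z\mathbf e_1,\ldots,Z\mathbf e_m\},
\]
each with weight one. A probe also has one adviser for each agent $\alpha$ that it watches. This adviser recommends that agent's current price $\lambda_t^\alpha$ with weight $w_t^\alpha$. An idle rung has share and price zero.

A copy with horizon $\ell$ keeps masses $z_k$, initially one. Its price is
\begin{equation}\label{eq:price}
\lambda_t=\frac{\sum_kz_kw_{t,k}\nu_{t,k}}{\sum_kz_kw_{t,k}}\in\Lambda,
\end{equation}
and after each request that it serves it sets
\begin{equation}\label{eq:update}
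z_k\leftarrow z_k\left(1+\frac{w_{t,k}(\lambda_t-\nu_{t,k})^\top(b-C_t)}{4Z\sqrt\ell}\right).
\end{equation}
This is the standard rule for experts that report confidences \citep{blum2007,gaillard2014}.

\subsection{Test, restart, and meter}

When a probe of rung $\beta$ completes its cell $I$, it computes, for each agent $\alpha$ that it watches,
\begin{equation}\label{eq:test}
G^{\beta,\alpha}(I)=\sum_{t\in I}\bigl(2Hw_t^\alpha\one_t^\beta-\one_t^\alpha\bigr)\widehat L_t(\lambda_t^\alpha).
\end{equation}
This estimates the surplus that $\alpha$ would have gained, at its own prices, by acting like the probe. The pair $(\beta,\alpha)$ receives a \emph{flag} if $G^{\beta,\alpha}(I)>2u(|I|)$. An \emph{alarm} occurs when some pair has more than $3\iota$ flags in the current block.

\begin{algorithm}[t]
\caption{Self-Auditing Routing (\SAR)}\label{alg:sar}
\begin{algorithmic}[1]
\Require Base learner with rate $\psi$, horizon $T$, budget rate $b$.
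\State Set $n=0$.
\While{rounds remain}
  \State Open a block of order $n$: start new incumbents, toss the coins, and clear all flags.
  \For{each round $t\le T$ of the block}
    \State If some remaining capacity is below $1$, use the fallback in all remaining rounds.
    \State Start the probes whose cells begin at $t$.
    \State Compute prices by \eqref{eq:price}: incumbents first, then rungs in decreasing level.
    \State Draw a slot. The serving copy acts, learns from the outcome, and applies \eqref{eq:update}.
    \State Evaluate \eqref{eq:test} for the probes that end at $t$. Leave the block on an alarm.
  \EndFor
  \State Set $n=0$ after an alarm and $n=n+1$ otherwise.
\EndWhile
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sar} gives the full policy. It keeps at most $2H+2$ copies alive, calls one of them per round, and uses $O(mH^2)$ further arithmetic operations per round on average.

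\section{Performance Guarantees}\label{sec:theory}

\subsection{Regularity assumptions}\label{sec:regularity}

\begin{assumption}[Shape of the base rate]\label{ass:rate}
We have $\psi(0)=0$ and $\psi(1)\ge2$. For $\ell\ge1$, $\psi(\ell)/\sqrt\ell$ is nondecreasing and $\psi(\ell)/\ell$ is nonincreasing.
\end{assumption}

The \emph{surplus regret} of a copy on an interval $I$ is
\[
\sum_{t\in I:\ \text{called}}\Bigl(\max_aL_t(X_t,a,\lambda_t)-L_t(X_t,A_t,\lambda_t)\Bigr).
\]
A \emph{calling rule} decides whether the copy is called in round $t$, and at which price in $\Lambda$. It may use earlier rounds and independent randomness.

\begin{definition}[Calm interval]\label{def:calm}
An interval $J$ is \emph{calm} if the following holds for every subinterval $I\subseteq J$, every horizon $\ell\in[|I|,T]$, and every calling rule. A copy started at the beginning of $I$ with horizon $\ell$ has surplus regret at most $Z\psi(\ell)$ on $I$, with probability at least $1-T^{-5}$.
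\end{definition}

Calmness is a deterministic property of the environment and the base learner. Single rounds are calm, and so are subintervals of calm intervals. The policy does not know which intervals are calm.

The next lemma says that a copy loses little when its outcomes are valued at an adviser's prices.

\begin{lemma}[Price comparison]\label{lem:price}
Under Assumption~\ref{ass:rate}, every copy with horizon $\ell$ satisfies, for each adviser $k$ and each time $\tau$,
\[
\sum_{t\le\tau:\ \text{called}}w_{t,k}\bigl(\widehat L_t(\lambda_t)-\widehat L_t(\nu_{t,k})\bigr)\le\xi(\ell)/2 .
\]
\end{lemma}

\subsection{A stationary-to-drifting theorem}

\begin{theorem}[Regret and feasibility without knowledge of drift]\label{thm:main}
Under Assumptions~\ref{ass:exo} and~\ref{ass:rate}, there is an absolute constant $C$ such that:
\begin{enumerate}[label=(\roman*)]
\item \SAR is hard feasible; and
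\item with probability at least $1-C/T^2$, for every partition $\cP$ of $\{1,\ldots,T\}$ into calm intervals,
\begin{equation}\label{eq:main}
\sum_{t=1}^T(v_t-R_t)\le CZ\iota^6\sum_{J\in\cP}\psi(|J|).
\end{equation}
\end{enumerate}
Consequently $\Reg$ satisfies the same bound with a larger constant.
\end{theorem}

The sum in \eqref{eq:main} is the guarantee of a router that is told the partition and restarts the base learner at each boundary. Not being told costs only logarithmic factors.

\begin{remark}[Why there are two teams]
A probe that took requests from the incumbent it watches would change that incumbent's data and prices. Long probes can also become obsolete, so shorter ones must watch them. The watch relation meets both needs: each agent is inspected at all shorter time scales, and no probe influences an agent that it inspects.
\end{remark}

\subsection{Regression-based estimation}

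Suppose each $\cF_i$ has a deterministic online regression algorithm with predictions in $[0,1]$. Suppose its cumulative squared loss exceeds that of any $f\in\cF_i$ by at most $U_i$ on every sequence of length at most $T$. Fix a known $U\ge\max\{\sum_iU_i,(m+1)\iota\}$.

The base learner runs these algorithms on the rounds it serves with a nonfallback action. From their predictions $\widehat f_i$ it forms the scores
\[
\widehat S(a)=\frac1Z\Bigl(\widehat f_0(X_t,a)-\sum_{i=1}^m\lambda_{t,i}\widehat f_i(X_t,a)\Bigr),
\qquad \widehat S(0)=0 .
\]
Let $\widehat a$ maximize the score and let $\gamma=\sqrt{K\ell/U}$. It plays each $a\ne\widehat a$ with probability
\[
\pi_a=\frac1{K+1+\gamma(\widehat S(\widehat a)-\widehat S(a))},
\]
and plays $\widehat a$ otherwise.

\begin{proposition}[Small misfit implies calm]\label{prop:base}
Under Assumption~\ref{ass:exo}, for this base learner and $\psi(\ell)=64\sqrt{KU\ell}$, every interval $J$ with $\cE(J)\le2U$ is calm.
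\end{proposition}

\begin{corollary}[Best windows in hindsight]\label{cor:windows}
Under Assumption~\ref{ass:exo}, \SAR with this base learner is hard feasible and satisfies
\begin{equation}\label{eq:windows}
\Reg=O\!\left(Z\iota^6\sqrt K\ \min_{\cP}\sum_{I\in\cP}\sqrt{|I|\,\bigl(U+\cE(I)\bigr)}\right),
\end{equation}
where the minimum is over all partitions of $\{1,\ldots,T\}$ into intervals.
\end{corollary}

The true means need not belong to the classes. Each window pays $U$ for estimation and $\cE(I)$ for bias, and different windows may have different lengths.

\begin{corollary}[Tuning-free sparse routing]\label{cor:sparse}
In the sparse model under Assumption~\ref{ass:exo}, there is a hard feasible policy that uses no audits, knows neither $S_T$ nor $V_T$, and satisfies
\[
\Reg=\widetilde O\!\left(Z\sqrt{Km}\,\min\left\{\sqrt{KsS_TT},\ \sqrt{KsT}+(KsV_T)^{1/3}T^{2/3}\right\}\right).
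\]
The notation hides powers of $\log(2mp\Theta T)$. The policy's regression algorithms take time $(2p\Theta T)^{O(s)}$ per prediction.
\end{corollary}

\subsection{Lower bounds}

The first lower bound is the standard construction of \citet{besbes2014}, with contexts and full audits. It shows that Corollary~\ref{cor:sparse} has the right dependence on $s$, $S_T$, $V_T$, and $T$. We make no optimality claim for $K$, $m$, or $Z$.

\begin{proposition}[Audits and tuning do not improve the rate]\label{prop:lower}
Let $1\le s\le\min\{p,T\}$, $S\ge1$, and $V\ge0$. Consider any policy that knows $S$ and $V$ and has $\rho=1$. There is a sparse instance with $K=2$, $\Theta=s$, i.i.d.\ contexts, $S_T\le S$, and $V_T\le V$ on which
\[
\Reg=\Omega\!\left(\min\left\{T,\ \sqrt{sST},\ \sqrt{sT}+(sV)^{1/3}T^{2/3}\right\}\right).
\]
\end{proposition}

Next suppose that a scheduler posts the prices. The learner serves every request and is judged by its surplus regret at those prices.

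\begin{theorem}[Posted prices prevent adaptation]\label{thm:posted}
Let $T$ be sufficiently large, $1\le B\le T^{2/3}/1000$, and $0\le\rho\le B^{3/2}/T$. There are a price rule that depends only on the time and past consumption, and a family of sparse instances with $K=s=2$, $m=1$, $p=T^2+1$, $\Theta=1$, and i.i.d.\ contexts, with the following property. Any learner with expected surplus regret at most $B$ on the driftless null instance of the family has expected surplus regret at least
\[
\frac{T}{130\sqrt B}
\]
on an instance of the family with $V_T\le4$.
\end{theorem}

\subsection{Interpretation}

Under exogenous traffic, a router that sets its own prices can learn how fast to forget. For fixed $K$, $m$, and $b$, neither audits nor knowledge of the drift improves its worst-case regret by more than logarithmic factors.

Posted prices change the answer. Taking $B=\widetilde O(\sqrt T)$ in Theorem~\ref{thm:posted} gives surplus regret $\widetilde\Omega(T^{3/4})$ at constant drift, where Corollary~\ref{cor:sparse} gives paced regret $\widetilde O(T^{2/3})$. For $1/T\le\rho\le10^{-5}$ we may instead take $B=(\rho T)^{2/3}$. Then every learner either loses more than $(\rho T)^{2/3}$ without drift or loses $\Omega(\rho^{-1/3}T^{2/3})$ at constant drift. The second expression is the adaptation term of Lee and Wong.

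These are statements about rates. We have not optimized the thresholds or the logarithmic factors, and we report no experiments.

\section{Extensions}\label{sec:extensions}

\subsection{Polynomial-time predictors}

The reduction is as efficient as its oracle. For linear means without clipping, the Vovk--Azoury--Warmuth forecaster has squared-loss regret $\widetilde O(p)$ \citep[Chapter~11]{cesa2006}. It gives Corollary~\ref{cor:sparse} with $s=p$ in polynomial time. We do not obtain the rate of that corollary in polynomial time when $s\ll p$.

\subsection{Spending plans and aggregate capacity}

The rate $b$ can be replaced by known rates $b_t\in[1/Z,1]^m$ with total capacity $\sum_tb_t$. Using $b_t$ in the benchmark, the surplus, and \eqref{eq:update} leaves the proof unchanged. Regret against a benchmark with a single aggregate constraint is our regret plus the difference between the two benchmarks. In general such regret must be linear in $T$ \citep{immorlica2022}.

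\subsection{Cascades and richer feedback}

The proof of Theorem~\ref{thm:main} uses the base learner only through Definition~\ref{def:calm}. An action may be a cascade or a policy for a whole session. A copy may also use audits or intermediate outputs from the rounds that it serves.

\subsection{Reactive traffic}

If requests or costs respond to earlier routing decisions, a probe can influence the agent it watches through the environment. Lemma~\ref{lem:independence} then fails, and our upper bounds do not apply.

\section{Conclusion}\label{sec:conclusion}

Shadow prices make a budgeted router's payoffs depend on its own exploration. \SAR arranges the traffic so that this dependence never reaches the learner under inspection. Live requests then provide the evidence about drift that shadow audits would otherwise supply. In exogenous environments, this gives hard feasibility and the regret bound of the best windows in hindsight, up to logarithms. Determining how many audits restore that guarantee under reactive traffic is a natural next step.

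\appendix

\section{Proofs}\label{app:proofs}

We use two standard inequalities. Let $N$ be a sum of at most $\ell$ adapted random variables, and let $\bar N$ be the sum of their conditional means. If each variable lies in an interval of length $c$, the Hoeffding--Azuma inequality gives
\begin{equation}\label{eq:azuma}
N-\bar N\le c\sqrt{\ell\iota/2},\qquad \bar N-N\le c\sqrt{\ell\iota/2}.
\end{equation}
If each lies in $[0,1]$, the bounds $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$ and Markov's inequality give
\begin{equation}\label{eq:chernoff}
N\le2\bar N+\iota,\qquad \bar N\le2N+2\iota .
\end{equation}
Each of these four inequalities fails with probability at most $e^{-\iota}$.

Assumption~\ref{ass:rate} implies that $\psi$ is nondecreasing and subadditive, and that $\psi(\ell)\ge2\sqrt\ell$. Since $\iota\ge8$,
\begin{equation}\label{eq:numeric}
4Z\sqrt{\ell\iota/2}\le\xi(\ell)/2 .
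\end{equation}

\subsection{Proof of the price-comparison lemma}

By \eqref{eq:price}, $\sum_kz_kw_{t,k}(\lambda_t-\nu_{t,k})=0$. The update \eqref{eq:update} therefore preserves $\sum_kz_k$, which is at most $m+1+H\le e^{\iota/8}$. Write the update as $z_k\leftarrow z_k(1+x_t)$, where
\[
x_t=\frac{w_{t,k}(\widehat L_t(\lambda_t)-\widehat L_t(\nu_{t,k}))}{4Z\sqrt\ell},
\qquad |x_t|\le\frac1{2\sqrt\ell}.
\]
All masses stay positive, so $\sum_t\log(1+x_t)\le\iota/8$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\sum_tx_t\le\iota/8+1/4\le\iota/4$. Multiplying by $4Z\sqrt\ell$ gives the bound $Z\iota\sqrt\ell\le\xi(\ell)/2$. \qed

\subsection{Probes do not disturb what they watch}

Until the last step of the proof of Theorem~\ref{thm:main}, we ignore the meter. Fix a block of order $n$ and condition on the history before it. For the analysis, run the block to its nominal end or to time $T$, whichever comes first, even if an alarm occurs. The actual block is an initial segment of this run.

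Let $\cG_{t-1}$ contain the block's coins and everything that happened before round $t$. An agent $\alpha$ has a $\cG_{t-1}$-measurable share $w_t^\alpha$, price $\lambda_t^\alpha$, and routing rule $\pi_t^\alpha$, which is the rule it would use if called. An idle rung is assigned the fallback rule. The \emph{path} of $\alpha$ is the sequence of these triples over the run.

\begin{lemma}\label{lem:independence}
If rung $\beta$ watches agent $\alpha$, then the path of $\alpha$ is independent of the coins of $\beta$.
\end{lemma}

\paragraph{Proof.}
Fix the contexts, the outcomes of all actions, the slots, and the private randomness of every potential copy. These are independent of the coins.

The shares of an incumbent and the rounds it serves are determined by its own team's coins, and its advisers are constant. Its path is therefore a function of its own team's coins.

The shares of rung $(e,j)$ and the rounds it serves are determined by its own coins. Its other advisers come from the other team's incumbent and from higher rungs of team $e$. By downward induction on $j$, its path is a function of the other team's coins and the coins of team $e$ at levels $j$ and above.

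Rung $(e,j)$ watches the other team's incumbent and the rungs $(e,j')$ with $j'>j$. None of their paths depends on the coins of $(e,j)$. \qed

\subsection{A two-sided bound on the test}

Let $y_t^\alpha(\lambda)=\E_{t,\pi_t^\alpha}L_t(X,a,\lambda)$. The slot is independent of the request. Hence, for every $\cG_{t-1}$-measurable price $\lambda$,
\begin{equation}\label{eq:mean}
\E\bigl[\one_t^\alpha\widehat L_t(\lambda)\mid\cG_{t-1}\bigr]=w_t^\alpha y_t^\alpha(\lambda).
\end{equation}
Define the \emph{shortfall} and the \emph{gap} of $\alpha$ on an interval $I$ by
\[
\sh^\alpha(I)=\sum_{t\in I}w_t^\alpha\bigl(v_t-y_t^\alpha(\lambda_t^\alpha)\bigr),
\qquad
\gap^\alpha(I)=\sum_{t\in I}w_t^\alpha\bigl(\Phi_t(\lambda_t^\alpha)-y_t^\alpha(\lambda_t^\alpha)\bigr).
\]
Both are additive over intervals and are determined by the path of $\alpha$. The terms of the gap lie in $[0,2Z]$. The terms of the shortfall may be negative, and $\sh^\alpha\le\gap^\alpha$ by \eqref{eq:duality}.

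For a probe of rung $\beta$ on a cell $I$ and a watched agent $\alpha$, also put
\[
\widetilde G^{\beta,\alpha}(I)=\sum_{t\in I}\bigl(2Hw_t^\alpha\one_t^\beta\widehat L_t(\lambda_t^\beta)-\one_t^\alpha\widehat L_t(\lambda_t^\alpha)\bigr).
\]
Call a cell $I$ \emph{suspect} for $\alpha$ if $\gap^\alpha(I)>u(|I|)$. Call it \emph{bad} for $\alpha$ if it is calm and $\sh^\alpha(I)>4u(|I|)$.

We say that the block is \emph{good} if the following five properties hold.
\begin{enumerate}[label=(G\arabic*)]
\item If a copy belonging to $\alpha$ has horizon $\ell$, and $I$ is a calm initial segment of its lifetime, then $\gap^\alpha(I)\le\xi(\ell)$.
\item For each completed probe and each agent it watches, $G^{\beta,\alpha}(I)$ and $\widetilde G^{\beta,\alpha}(I)$ are within $u(|I|)/2$ of the sums of the conditional means of their terms.
\item For each agent, the sum of $\xi(\ell)$ over the horizons $\ell$ of its copies is at most $2\iota\xi(2^n)$.
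\item Suppose $\beta$ has level $j$ and watches $\alpha$. For any time $t$, let $\cC$ be either the set of suspect or the set of bad level-$j$ cells for $\alpha$ that end by $t$. The number $N$ of cells in $\cC$ probed by $\beta$ satisfies $N\le2q_j|\cC|+\iota$ and $q_j|\cC|\le2N+2\iota$.
\item On every initial segment $D$ of the block,
\[
\sum_{t\in D}\Bigl(v_t-\sum_\alpha\one_t^\alpha\widehat L_t(\lambda_t^\alpha)\Bigr)\le\sum_\alpha\sh^\alpha(D)+\xi(2^n).
\]
\end{enumerate}

\begin{lemma}\label{lem:good}
The block is good with probability $1-O(H^2T^{-4})$.
\end{lemma}

\paragraph{Proof.}
For (G1), the rest of the policy acts on the copy as a calling rule. By calmness, the copy's surplus regret on $I$ is at most $Z\psi(\ell)$. The gap is the sum of the conditional means of the terms of that regret. By \eqref{eq:azuma} and \eqref{eq:numeric}, it exceeds the regret by at most $\xi(\ell)/2$.

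The terms in (G2) lie in $[-4HZ,4HZ]$, so (G2) follows from \eqref{eq:azuma} and \eqref{eq:numeric}. Property (G5) follows in the same way from \eqref{eq:mean} and $\sum_\alpha w_t^\alpha=1$.

Property (G3) is immediate for incumbents. By \eqref{eq:chernoff}, a rung of level $j$ has at most $2q_j2^{n-j}+\iota$ probes. Since $\psi(\ell)^2/\ell$ is nondecreasing,
\[
q_j2^{n-j}\psi(2^j)=2^{n-j}\psi(2^j)^2/\psi(2^n)\le\psi(2^n).
\]
The sum in (G3) is thus at most $(2+\iota)\xi(2^n)$.

For (G4), the set $\cC$ is determined by the path of $\alpha$. By Lemma~\ref{lem:independence}, given that path, $N$ is binomial with parameters $|\cC|$ and $q_j$. Now apply \eqref{eq:chernoff}.

In total we have used $O(H^2T)$ events, each of which fails with probability at most $T^{-5}$. \qed

\begin{lemma}\label{lem:sandwich}
In a good block, suppose $\beta$ watches $\alpha$ and completes a probe on $I$. Then
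\[
G^{\beta,\alpha}(I)\le\gap^\alpha(I)+u(|I|).
\]
If $I$ is calm, then also
\[
G^{\beta,\alpha}(I)\ge\sh^\alpha(I)-2u(|I|).
\]
In particular, every flagged cell is suspect, and every probed bad cell is flagged.
\end{lemma}

\paragraph{Proof.}
On $I$ we have $2Hw_t^\beta=1$. By \eqref{eq:mean}, term $t$ of $G^{\beta,\alpha}$ has conditional mean
\[
w_t^\alpha\bigl(y_t^\beta(\lambda_t^\alpha)-y_t^\alpha(\lambda_t^\alpha)\bigr)
\le w_t^\alpha\bigl(\Phi_t(\lambda_t^\alpha)-y_t^\alpha(\lambda_t^\alpha)\bigr).
\]
With (G2), this proves the upper bound.

Term $t$ of $\widetilde G^{\beta,\alpha}$ has conditional mean
\[
w_t^\alpha\bigl(y_t^\beta(\lambda_t^\beta)-y_t^\alpha(\lambda_t^\alpha)\bigr)
\ge w_t^\alpha\bigl(v_t-y_t^\alpha(\lambda_t^\alpha)\bigr)-\bigl(\Phi_t(\lambda_t^\beta)-y_t^\beta(\lambda_t^\beta)\bigr),
\]
by \eqref{eq:duality} and $w_t^\alpha\le1$. Summing, and using (G2) and then (G1), gives
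\[
\widetilde G^{\beta,\alpha}(I)\ge\sh^\alpha(I)-2H\,\gap^\beta(I)-\tfrac12u(|I|)
\ge\sh^\alpha(I)-\tfrac32u(|I|).
\]
Finally, Lemma~\ref{lem:price} for the adviser $\alpha$ gives
\[
\widetilde G^{\beta,\alpha}(I)-G^{\beta,\alpha}(I)
=2H\sum_{t\in I}\one_t^\beta w_t^\alpha\bigl(\widehat L_t(\lambda_t^\beta)-\widehat L_t(\lambda_t^\alpha)\bigr)
\le\tfrac12u(|I|).
\]
The last two displays prove the lower bound. \qed

\subsection{Alarms and losses within a block}

\begin{lemma}[No false alarm]\label{lem:alarm}
In a good block, no alarm occurs during a calm initial segment $D$.
\end{lemma}

\paragraph{Proof.}
By (G1) and (G3), every agent has $\gap^\alpha(D)\le2\iota\xi(2^n)$. The terms of the gap are nonnegative. So the number of suspect level-$j$ cells in $D$ is at most
\[
2\iota\xi(2^n)/u(2^j)\le\iota/q_j .
\]
By (G4), a watching rung probes at most $3\iota$ of them. By Lemma~\ref{lem:sandwich}, it flags no other cell in $D$. \qed

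\begin{lemma}[Loss before an alarm]\label{lem:block}
In a good block, let $D$ be an initial segment with no alarm before its last round. For every calm partition $\cP$ and every $\nu\in\cV$,
\[
\sum_{t\in D}\bigl(v_t-\widehat L_t(\nu)\bigr)
\le O(H^2\iota)\Bigl(u(2^n)+\sum_{J\in\cP}u(|J\cap D|)\Bigr).
\]
\end{lemma}

\paragraph{Proof.}
Fix an agent $\alpha$. Call a level \emph{covered} if some rung of that level watches $\alpha$. All levels are covered for an incumbent. For a rung, the levels below its own are covered.

Each pair has at most $3\iota+1$ flags by the end of $D$. Every probed bad cell is flagged. By (G4), $D$ therefore contains at most $9\iota/q_j$ bad cells of any covered level $j$. Since $u(2^j)/q_j=u(2^n)$,
\begin{equation}\label{eq:badsum}
\sum_{\substack{I\subseteq D\text{ bad,}\\\text{of covered level}}}u(|I|)\le9H\iota\,u(2^n).
\end{equation}

We claim that every calm cell $I$ of covered level satisfies
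\begin{equation}\label{eq:recursion}
\sh^\alpha(I)\le4u(|I|)+8\sum_{I'\subseteq I\text{ bad}}u(|I'|).
\end{equation}
This is immediate if $I$ is not bad. A single round is never bad, because its shortfall is at most $2Z$. If $I$ is bad, apply the claim inductively to its two halves. Their leading terms add to $8u(|I|/2)\le8u(|I|)$, which is the contribution of $I'=I$ to the sum. This proves \eqref{eq:recursion}.

Each interval $J\cap D$ is a disjoint union of at most $2H$ cells, all calm. To the cells of covered level we apply \eqref{eq:recursion} and \eqref{eq:badsum}. Other cells occur only when $\alpha$ is a rung, and they are unions of calm cells of that rung's level. On them we use $\sh^\alpha\le\gap^\alpha$. By (G1) and (G3), they contribute at most $2\iota\xi(2^n)\le\iota u(2^n)$ in total. Hence
\begin{equation}\label{eq:short}
\sh^\alpha(D)\le8H\sum_{J\in\cP}u(|J\cap D|)+73H\iota\,u(2^n).
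\end{equation}

Every copy has $\nu$ as an adviser. Lemma~\ref{lem:price} and (G3) give
\begin{equation}\label{eq:toconstant}
\sum_{t\in D}\one_t^\alpha\bigl(\widehat L_t(\lambda_t^\alpha)-\widehat L_t(\nu)\bigr)\le\iota\xi(2^n).
\end{equation}
Sum \eqref{eq:short} and \eqref{eq:toconstant} over the at most $2H+2$ agents, and combine them with (G5). \qed

\subsection{Proof of the main theorem}

A request consumes at most one unit of each resource. The meter allows a nonfallback action only when a full unit of every resource remains. This proves (i).

There are at most $T$ blocks. By Lemma~\ref{lem:good}, all are good with probability $1-O(H^2T^{-3})=1-O(T^{-2})$. Assume this event, and fix a calm partition $\cP$.

An \emph{epoch} runs from the start of a block of order $0$ to the next alarm, or to time $T$. If an epoch $E$ contains a block of order $n$, then the earlier blocks of $E$ occupy $2^n-1$ rounds. Thus $2^n\le|E|$, and $E$ has at most $H$ blocks. By subadditivity, $u(2^n)\le\sum_Ju(|J\cap E|)$. Lemma~\ref{lem:block} now bounds the sum of $v_t-\widehat L_t(\nu)$ over any initial segment of $E$ by
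\[
O(H^3\iota)\sum_{J\in\cP}u(|J\cap E|).
\]

By Lemma~\ref{lem:alarm}, an epoch that ends in an alarm is not contained in any $J\in\cP$. An epoch that meets $J$ therefore contains the first round of $J$, contains the last round of $J$, or is the final epoch. So each $J$ meets at most three epochs. Since $u=2HZ\iota\psi$ and $H\le\iota$, we obtain
\begin{equation}\label{eq:prefix}
\sum_{t\le\tau}\bigl(v_t-\widehat L_t(\nu)\bigr)\le O(Z\iota^6)\sum_{J\in\cP}\psi(|J|)
\qquad\text{for all }\tau\le T\text{ and }\nu\in\cV .
\end{equation}

Now restore the meter. Let $\tau$ be the last round before it closes, with $\tau=T$ if it never does. The metered and unmetered runs agree through $\tau$. If $\tau=T$, take $\nu=0$ in \eqref{eq:prefix}. Otherwise some resource $i$ has $\sum_{t\le\tau}C_{t,i}>Tb_i-1$. Taking $\nu=Z\mathbf e_i$ and using $Zb_i\ge1$,
\[
\sum_{t\le\tau}\widehat L_t(\nu)\le\sum_{t\le\tau}R_t+Z-(T-\tau).
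\]
Since $v_t\le1$, it follows that
\[
\sum_{t\le T}v_t-\sum_{t\le\tau}R_t\le\sum_{t\le\tau}\bigl(v_t-\widehat L_t(\nu)\bigr)+Z .
\]
With \eqref{eq:prefix}, this proves (ii). The failure event adds $O(1/T)$ to the expected regret. \qed

\subsection{Proof of the regression proposition}

The argument follows \citet{foster2020}. Fix $I\subseteq J$, a horizon $\ell\ge|I|$, and a calling rule. Since $\cE(I)\le2U$, we can choose $f_i\in\cF_i$ whose total misfit on $I$ is at most $3U$.

In a called round with $A_t\ne0$, subtract the true mean $f_{t,i}(X_t,A_t)$ from the prediction, from $f_i(X_t,A_t)$, and from the observed outcome. Call the results $d_{t,i}$, $e_{t,i}$, and $\zeta_{t,i}$. Set them to zero in other rounds. The oracle guarantee reads
\[
\sum_td_{t,i}^2\le U_i+\sum_te_{t,i}^2+2\sum_t\zeta_{t,i}(d_{t,i}-e_{t,i}).
\]
The noise $\zeta_{t,i}$ is conditionally centered and has range at most one. By Hoeffding's lemma, with probability at least $1-e^{-\iota}$,
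\[
\sum_t\zeta_{t,i}(d_{t,i}-e_{t,i})\le\tfrac18\sum_t(d_{t,i}-e_{t,i})^2+\iota .
\]
Hence $\sum_td_{t,i}^2\le2U_i+3\sum_te_{t,i}^2+4\iota$.

Applying \eqref{eq:chernoff} for each $i$ gives $\sum_{t,i}e_{t,i}^2\le6U+(m+1)\iota\le7U$, and so $\sum_{t,i}d_{t,i}^2\le27U$. Let $\E_t$ denote expectation given the past, the call, the price, and $X_t$. A second use of \eqref{eq:chernoff} gives
\begin{equation}\label{eq:sqerr}
\sum_{t,i}\E_td_{t,i}^2\le56U .
\end{equation}

Consider one called round. Let $S(a)$ be the score computed from the true means, and let $a^\star$ maximize it. Put $\delta_a=\widehat S(a)-S(a)$ and $\Gamma_a=\widehat S(\widehat a)-\widehat S(a)$. Then $\sum_a\pi_a\Gamma_a\le K/\gamma$, and $1/\pi_a\le K+1+\gamma\Gamma_a$ for every $a$, including $\widehat a$. Therefore
\begin{align*}
\sum_a\pi_a\bigl(S(a^\star)-S(a)\bigr)
&=\sum_a\pi_a\Gamma_a+\sum_a\pi_a\delta_a-\delta_{a^\star}-\Gamma_{a^\star}\\
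&\le\frac K\gamma+\Bigl(\frac1\gamma+\frac\gamma4\sum_a\pi_a\delta_a^2\Bigr)
+\Bigl(\frac1{\gamma\pi_{a^\star}}+\frac\gamma4\pi_{a^\star}\delta_{a^\star}^2\Bigr)-\Gamma_{a^\star}\\
&\le\frac{2(K+1)}\gamma+\frac\gamma2\sum_a\pi_a\delta_a^2 .
\end{align*}
By Cauchy--Schwarz, $\sum_a\pi_a\delta_a^2\le2\sum_i\E_td_{t,i}^2$. Summing over rounds and using \eqref{eq:sqerr} and \eqref{eq:azuma}, the surplus regret is at most
\[
Z\Bigl(\frac{2(K+1)\ell}\gamma+56\gamma U+\sqrt{2\ell\iota}\Bigr)\le64Z\sqrt{KU\ell}.
\]
The total failure probability is at most $(3m+4)e^{-\iota}\le T^{-5}$. \qed

\subsection{Proofs of the corollaries}

\paragraph{Corollary~\ref{cor:windows}.}
Fix a window $I$ and choose predictors whose total misfit on $I$ is at most $\cE(I)+U$. Each round contributes at most $m+1\le U$. Scan $I$ from left to right, and close a piece whenever its accumulated misfit reaches $U$. This gives at most $2+\cE(I)/U$ pieces. Each has misfit at most $2U$ and is calm by Proposition~\ref{prop:base}. By Cauchy--Schwarz, their values of $\psi$ add to at most $64\sqrt{K|I|(2U+\cE(I))}$. Apply Theorem~\ref{thm:main} to the pieces of all windows. \qed

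\paragraph{Corollary~\ref{cor:sparse}.}
Rounding each nonzero coefficient toward zero to a multiple of $1/(sT)$ changes every prediction by at most $1/T$. There are at most $M=(p(2\Theta sT+1))^s$ rounded parameters. Squared loss on $[0,1]$ is $\tfrac12$-exp-concave, so exponential weights over their clipped predictions has regret at most $2\log M$ \citep[Section~3.3]{cesa2006}. Rounding adds at most $2$. Run one such forecaster for each action and outcome coordinate. We may then take $U=(m+1)\bar U$ with $\bar U=K(2\log M+2)+\iota=\widetilde O(Ks)$.

The partition into regimes has zero misfit. For it, the sum in \eqref{eq:windows} is at most $\sqrt{US_TT}$.

For any integer $N\ge1$, a greedy scan gives at most $N$ intervals with internal variation at most $V_T/N$. Using the true means from the first round of such an interval as predictors gives $\cE(I)\le(m+1)|I|(V_T/N)^2$. The sum in \eqref{eq:windows} is then at most
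\[
\sqrt{m+1}\,\Bigl(\sqrt{\bar UNT}+TV_T/N\Bigr).
\]
Take $N=1+\lfloor(TV_T^2/\bar U)^{1/3}\rfloor$. \qed

\subsection{Proof of the minimax lower bound}

Let
\[
N=\max\bigl\{1,\bigl\lfloor\min\{S,\,T/s,\,(TV^2/s)^{1/3}\}\bigr\rfloor\bigr\},
\qquad \epsilon=\tfrac1{12}\sqrt{sN/T}.
\]
Split time into $N$ segments of length at most $2T/N$. The feature vector is uniform on the first $s$ standard basis vectors, and nothing is consumed. Action $1$ pays $1/2$. Action $2$ pays a Bernoulli reward with mean $1/2\pm\epsilon$, with an independent uniform sign for each context and segment. Then $S_T\le S$ and $V_T\le2\epsilon(N-1)\le V$.

Fix a round and its context. The history contains at most $2T/(sN)$ observations of the relevant sign in expectation. Each has Kullback--Leibler divergence at most $22\epsilon^2$ between the two signs. The total divergence is below $1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality. The policy thus misses the better action with probability at least $1/4$. Its regret, averaged over the signs, is at least $T\epsilon/4=\sqrt{sNT}/48$, which has the stated order. \qed

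\subsection{Proof of the posted-price theorem}

\paragraph{Construction.}
Let $n=\lceil12\sqrt B\rceil$ and $\epsilon=1/n$. Split time into $n$ segments of length at most $2T/n$. Contexts are uniform on $\{\pm1\}^d$ with $d=T^2$, the features are $(1,x)$, and $b=1$. Action $1$ pays $1/2$ and consumes nothing. Action $2$ consumes one unit and pays a Bernoulli reward, which we call a label.

In the null instance, the label has mean $1/2-\epsilon$. In the instance indexed by $(j_1,\ldots,j_n)\in\{1,\ldots,d\}^n$, its mean in segment $k$ is $1/2-\epsilon+2\epsilon x_{j_k}$. All these means lie in $[1/4,3/4]$, and $V_T\le4n\epsilon=4$.

In each segment, the posted price is $0$ until action $2$ has been used $n^2$ times in that segment. It is $1$ for the rest of the segment.

\paragraph{Behavior on the null instance.}
Each use of action $2$ costs at least $\epsilon$ in surplus regret, and at least $1$ when the price is $1$. Consider the following events.
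\begin{enumerate}[label=(\alph*)]
\item Action $2$ is used at most $n^2$ times at price $1$. By Markov's inequality, this fails with probability at most $B/n^2\le1/144$.
\item The price rises in at most $n/10$ segments. Each rise is preceded by regret $n^2\epsilon=n$, so this fails with probability at most $10B/n^2\le10/144$.
\item Action $2$ is used at most $T/10$ times. This fails with probability at most $10Bn/T\le1/100$.
\item No segment has more than $n^2$ audits. A segment has at most $2\rho T/n\le n^2/4$ audits in expectation, so this fails with probability at most $ne^{-n^2/2}$ by a Chernoff bound.
\end{enumerate}
Their intersection $F$ has probability at least $0.9$. On $F$, the learner sees at most $3n^2$ labels in each segment.

\paragraph{The drift is invisible.}
Draw the indices $j_k$ independently and uniformly. Stop the interaction just before any segment reveals more than $3n^2$ labels. The stopped transcript determines whether $F$ occurs.

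Fix a round $t$ in segment $k$ and condition on the earlier segments. Let $Q_j$ be the law of the stopped transcript before round $t$ when $j_k=j$. Let $r_t\in\R^d$ be the posterior distribution of $j_k$. For any two indices, one label has $\chi^2$-divergence at most $(4\epsilon)^2\cdot16/3\le86\epsilon^2$. At most $3n^2$ labels are seen in the segment, so
\[
\E_{Q_j}\frac{dQ_j}{dQ_{j'}}\le(1+86\epsilon^2)^{3n^2}=O(1).
\]
Bayes' rule and the arithmetic--harmonic mean inequality give
\[
\E\|r_t\|_2^2=\E\,r_t(j_k)
=\frac1d\sum_j\E_{Q_j}\Bigl(\sum_{j'}\frac{dQ_{j'}}{dQ_j}\Bigr)^{-1}
\le\frac1{d^3}\sum_{j,j'}\E_{Q_j}\frac{dQ_j}{dQ_{j'}}=O(1/d).
\]

Given the past and $X_t$, the mean of the next label differs from its null mean by $2\epsilon\,r_t^\top X_t$. The context is fresh, so $\E(r_t^\top X_t)^2=\E\|r_t\|_2^2$. By the chain rule, the Kullback--Leibler divergence of the stopped transcript under the mixture from that under the null is $O(T/d)=o(1)$. Hence $F$ has probability at least $0.9-o(1)$ under the mixture.

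\paragraph{Regret under drift.}
On $F$, the price is zero in at least $0.8T$ rounds, and action $2$ is used in at most $0.1T$ rounds. With probability $1-o(1)$, the active coordinate $x_{j_k}$ equals $1$ in at least $0.45T$ rounds. So there are at least $0.15T$ rounds in which the price is zero, the active coordinate is $1$, and action $2$ is not used. Each of them costs at least $\epsilon$. For large $T$, the expected surplus regret under the mixture is therefore at least $0.1T/n\ge T/(130\sqrt B)$. Some instance of the family has at least this regret. \qed

\end{document}
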